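# On the Number of Gamblers Needed to Cover a Learnable Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of functions that is learnable with one mind change can be too large for any partial recursive martingale. We ask how many gamblers it takes to win on a learnable set, and how many bets each of them must be allowed to postpone. We answer this exactly for all the classes $[a,b]EX_c^d$. Without postponement, the number of gamblers counts mind changes. For a single gambler, the number of postponed bets counts anomalies. When the two resources are combined, both hierarchies collapse: two gamblers, each postponing one bet at a time, win on all the recursive functions.

## 1 Introduction

Fortnow, Freivalds, Gasarch, Kummer, Kurtz, Smith and Stephan [FFG+98] used effective measure to find where, in the hierarchies of inductive inference, learnable sets stop being small. For partial recursive martingales this happens at the first mind change. A set learned without mind changes has measure zero, even if it is learned by the majority of a team and with finitely many anomalies. Some set learned with one mind change does not.

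Their counterexample exploits two weaknesses of a martingale. First, it plays alone. This matters because, by an observation of Terwijn recorded in [FFG+98], the union of two sets of partial recursive measure zero need not have measure zero. Second, it must settle its bet on $f(x)$ before seeing whether the learner changes its mind beyond $x$. We ask how much of the largeness of learnable sets is due to each weakness.

Call a position that a gambler has skipped, and not yet read, a *hole*. Consider teams of $b$ learners of which $a$ must succeed, with at most $c$ mind changes and $d$ anomalies. We prove that every set learned in this way can be covered by $t$ gamblers, each with at most $k$ holes at a time, if and only if one of the following holds.

1. $c$ is finite and $t\ge\lfloor b(c+1)/a\rfloor$.
2. $d$ is finite, $k>d$, and either $c$ is finite or $2a>b$.
3. $t\ge2$ and $k\ge1$.

The case $t=1$, $k=0$ is Section 5 of [FFG+98]. The third condition does not mention the learners, because two gamblers with one hole each cover all the recursive functions. No finite number of gamblers without holes can do this, and neither can one gambler with any fixed number of holes.

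Betting out of order was introduced by Muchnik, Semenov and Uspensky [MSU98]. The closest results put no bound on the number of holes. Bienvenu, Hölzl, Kräling and Merkle [BHKM09, Corollary 11] showed that one unrestricted gambler wins on all recursive sets. Merkle, Miller, Nies, Reimann and Stephan [MMN+06] showed that two unrestricted gamblers, but not one, cover all r.e. sets. Our construction strengthens the latter theorem: seven holes per gambler are enough. Petrović [Pet22] studied pairs of gamblers under bounds on the number of positions they ever read, and showed that such pairs cannot cover all sequences that fail to be Martin-Löf random.

## 2 Technical Preliminaries

**Notation 2.1**

1. $REC_{0,1}$ is the set of total recursive 0-1 valued functions. Functions are identified with infinite binary sequences.
2. The empty string is $\lambda$, and $f{\restriction}\ell$ is the string $f(0)\cdots f(\ell-1)$.
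3. $\varphi_0,\varphi_1,\ldots$ is an acceptable numbering of the partial recursive 0-1 valued functions.

### 2.1 Gamblers

A *history* is the string of values that a gambler has seen, in the order in which it saw them.

**Definition 2.2** A *gambler* is a partial recursive function $G$ on histories, with domain closed under prefixes. Its value at $h$ is a pair $(x,q)$, where $x$ is a position not chosen at any proper prefix of $h$, and $q\in[-1,1]$ is rational. Its *capital* is given by
$$m_G(\lambda)=1,\qquad m_G(h1)=(1+q)\,m_G(h),\qquad m_G(h0)=(1-q)\,m_G(h).$$
When playing on $f$, the gambler *reads* position $x$ and appends $f(x)$ to $h$. It *passes* if $q=0$, and it is *stuck* if $G(h)$ diverges. It *wins* on $f$ if its capital is unbounded.

**Definition 2.3** A *hole* is an unread position smaller than some position already read. A *$k$-gambler* is a gambler that, on every function, has at most $k$ holes at every moment. A set $S$ is *$(t,k)$-small* if there are $k$-gamblers $G_1,\ldots,G_t$ such that on each $f\in S$ at least one of them wins.

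A 0-gambler reads the positions in their natural order. Thus the $(1,0)$-small sets are exactly the sets of partial recursive measure zero, and the $(t,0)$-small sets are the unions of $t$ such sets.

### 2.2 Learning Theory

We follow [CS83, Smi82]. An inductive inference machine is a total recursive function that maps initial segments to programs and may abstain. It *issues a conjecture* when it outputs its first program, or a program different from its previous one.

**Definition 2.4** Let $c,d\in\mathbb N\cup\{*\}$, where $*$ stands for "finitely many." A machine *$EX_c^d$-identifies* $f$ if it issues at least one and at most $c+1$ conjectures on $f$, and the last one is wrong or undefined at no more than $d$ points. It *$BC$-identifies* $f$ if on almost all initial segments it outputs a program for $f$. For $1\le a\le b$, a set $S\subseteq REC_{0,1}$ is in $[a,b]EX_c^d$ if there are $b$ machines such that each $f\in S$ is $EX_c^d$-identified by at least $a$ of them. The class $[a,b]BC$ is defined likewise. We omit $[1,1]$, the subscript $*$ and the superscript $0$.

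**Convention 2.5** If $c\ne*$, we assume that each machine issues at most $c+1$ conjectures on every function. Further conjectures can be suppressed.

We use two known facts: $EX^*\subseteq BC$ [CS83], and $REC_{0,1}\notin[1,n]BC$ for every $n$ [Smi82]. We also need a standard simulation.

**Lemma 2.6** *If $c=*$ or $t<\lfloor b(c+1)/a\rfloor$, then $EX_t^d\subseteq[a,b]EX_c^d$.*

**Proof:** Number the conjectures of the given machine from 0. Hand conjecture $i$ to the team members $ia,\ldots,ia+a-1$ modulo $b$. The $a$ members that receive the last conjecture succeed. If $c\neq*$ then $(t+1)a\le b(c+1)$, so no member receives more than $c+1$ conjectures. ∎

## 3 Gamblers Without Holes

We begin with ordinary martingales. The two theorems of this section, together with Lemma 2.6, show that exactly $\lfloor b(c+1)/a\rfloor$ of them are needed for $[a,b]EX_c^d$ when $c\ne*$. Anomalies make no difference. The first theorem extends [FFG+98, Theorem 5.4] and borrows its way of betting.

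**Theorem 3.1** *Let $c\in\mathbb N$ and $t=\lfloor b(c+1)/a\rfloor$. Every $S\in[a,b]EX_c^*$ is $(t,0)$-small.*

**Proof:** For $1\le j\le t$, gambler $G_j$ lists the conjectures that the team has issued on the segment read so far. Repetitions count as separate entries. For each entry it records the number of bets lost on that entry's advice. It passes until the list has at least $ja$ entries, and then repeats the following steps.

1. Select the $ja$ entries with the fewest losses, breaking ties by their order in the list.
2. Dovetail to find a selected entry $e$ and an unread $x$ with $\varphi_e(x){\downarrow}$.
3. Pass up to $x$, and bet half the capital that $f(x)=\varphi_e(x)$.

Let $f\in S$. Call an entry of the final list *safe* if it converges to a wrong value at only finitely many points, and let $p$ be the number of safe entries. At least $a$ safe entries have infinite domain. Hence $a\le p\le b(c+1)$, and $j=\lfloor p/a\rfloor$ lies between 1 and $t$. We show that $G_j$ wins.

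Every entry with finite domain is safe, so there are at most $p-a<ja$ such entries. Therefore step 2 always halts, and $G_j$ places infinitely many bets.

Let $L$ bound the number of wrong values of each safe entry. Once the list is complete, it always has at least $ja$ entries with at most $L$ losses. From then on, an entry with more than $L$ losses is never selected. So only finitely many bets are lost. ∎

All the large sets in this section and the next come from one lemma. It adapts the "few ones" construction of [FFG+98, Theorem 5.3] to gamblers with holes. We diagonalize against a gambler while avoiding a signal, so that the signal remains available if the gambler gets stuck.

Given a string $\sigma$, cut the positions from $|\sigma|$ onward into consecutive intervals $I_1,I_2,\ldots$ with $|I_j|=|\sigma|+j+1$. A *$\sigma$-alarm* of a partial function is an interval $I_j$ on which it is everywhere defined and equal to 1.

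**Lemma 3.2** *From $i$ and $\sigma$ one can compute a program for a partial function $\psi=\psi_{i,\sigma}$ with the following properties, provided that $i$ is an index of a $k$-gambler $G$.*

1. *$\psi$ extends $\sigma$ and has no $\sigma$-alarm.*
2. *$G$ wins on no total extension of $\psi$.*
3. *Either $\psi$ is undefined at no more than $k$ points and $G$ is never stuck on its total extensions, or $\psi$ has finite domain and $G$ gets stuck after reading only positions in that domain.*

**Proof:** For a history $h$ of $G$, let $w_j(h)=0$ if a 0 has been read in $I_j$. Otherwise let $w_j(h)=2^{-r}$, where $r$ is the number of unread positions in $I_j$. Put
$$\Phi(h)=2^{-|\sigma|-2}\,m_G(h)+\sum_{j\ge1}w_j(h).$$
The sum has a geometric tail, so $\Phi(h)$ is a rational that can be computed exactly. Moreover $\Phi\ge0$, $\Phi(\lambda)<2^{-|\sigma|}$, and $\Phi(h0)+\Phi(h1)=2\Phi(h)$ whenever $G(h)$ converges.

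Run $G$. When it asks for a position $x<|\sigma|$, answer $\sigma(x)$. Otherwise answer with the least bit that does not increase $\Phi$. Let $\psi$ consist of $\sigma$ and all these answers.

At most $|\sigma|$ answers are forced, and each of them at most doubles $\Phi$. So $\Phi<1$ throughout the run. Hence no $w_j$ reaches 1 and $m_G$ is bounded. Since $G$ has this same run on every total extension of $\psi$, items 1 and 2 follow.

If the run is finite, the second alternative of item 3 holds. If it is infinite, each position that is never read eventually becomes a hole, so there are at most $k$ such positions. ∎

When $\psi$ has finite domain, take the first interval $I_j$ lying wholly beyond that domain. Extend $\psi$ by 0's below $I_j$ and by 1's on $I_j$. We call the result the *closing string* of $\psi$. Its only $\sigma$-alarm ends at its last position.

**Theorem 3.3** *For every $t\ge1$ there is a set in $EX_t$ that is not $(t,0)$-small.*

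**Proof:** The machine $M$ works in at most $t+1$ phases. In each phase it reads up to the next 0, thereby reading a word $1^i0$. Let $\sigma$ be the whole segment read so far. It conjectures $\psi_{i,\sigma}$, and the phase lasts until the end of the first $\sigma$-alarm. Let $S\in EX_t$ be the set of functions that $M$ identifies.

Let $G_1,\ldots,G_t$ be 0-gamblers. We maintain a string $\tau$ at which a phase begins, and a set $J$ such that each $G_j$ with $j\notin J$ gets stuck on all total extensions of $\tau$. Initially $\tau=\lambda$ and $J=\{1,\ldots,t\}$.

Let $i$ be an index of the 0-gambler with capital
$$\frac{1+\sum_{j\in J}m_{G_j}}{1+|J|},$$
which is stuck exactly when some $G_j$ with $j\in J$ is. Let $\psi=\psi_{i,\tau1^i0}$.

If $\psi$ is total, then the current phase of $M$ never ends on $\psi$, so $\psi\in S$. The displayed capital is defined and bounded along $\psi$, so none of $G_1,\ldots,G_t$ wins on $\psi$.

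Otherwise some $G_j$ with $j\in J$ is stuck on an initial segment of $\psi$. Remove $j$ from $J$, replace $\tau$ by the closing string of $\psi$, and repeat. This case can occur at most $t$ times, so the first case is reached within $t+1$ phases. ∎

## 4 One Gambler With Holes

A single hole makes every set in $EX$ small, although no finite number of martingales suffices for that class. The gambler leaves $x$ unread and runs the learner on both possible values of $f(x)$. A mind change on one of them is evidence against that value. We show that each anomaly costs exactly one more hole, and that no fixed number of holes is enough for $[1,2]EX$.

**Theorem 4.1** *Let $d\in\mathbb N$, and suppose that $c\ne*$ or $2a>b$. Every $S\in[a,b]EX_c^d$ is $(1,d+1)$-small.*

**Proof:** The gambler plays in rounds. At the start of a round it has read exactly the positions below some $p$. Let $F=\{p,\ldots,p+d\}$. For a pattern $v:F\to\{0,1\}$, let $f_v$ agree with $v$ on $F$ and with $f$ elsewhere. A machine *objects* to $v$ if one of the following holds.

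(a) It issues a conjecture at an initial segment of $f_v$ of length greater than $p$.

(b) Its latest conjecture $e$ on $f{\restriction}p$ satisfies $\varphi_e(x){\downarrow}\ne v(x)$ for some $x\in F$, and at most $d$ earlier rounds were lost through objections of type (b) based on $e$.

BEGIN ROUND

1. Choose a *panel*. If $c\neq*$, it is the whole team. Otherwise it consists of the $a$ machines charged with the fewest losses.
2. Skip $F$ and pass on $p+d+1,p+d+2,\ldots$. After each pass, test (a) on the segments now available and run the computations in (b) one step further. Stop when a panel member is found to object to some $v$.
3. Divide half the capital equally among the patterns other than $v$. Read $F$, letting each share ride on its pattern.
4. If $f$ agrees with $v$ on $F$, the round is *lost*. Charge the loss to the objecting machine.

END OF ROUND

The only holes are in $F$. A lost round halves the capital. Any other round multiplies it by $\frac12+\frac{2^d}{2^{d+1}-1}>1$. So it suffices to show that, on $f\in S$, every round ends and finitely many are lost.

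The panel always contains a machine that identifies $f$; when $c=*$ this is because $a>b-a$. If that machine has a conjecture still to issue, it objects to the true pattern by (a). Otherwise its latest conjecture $e$ is final. Then $\varphi_e$ converges somewhere on $F$. Also, $e$ has lost at most $d$ rounds through (b), since each such round exhibits a new wrong value of $\varphi_e$. So the machine objects to some pattern by (b). Hence every round ends.

Each conjecture that a machine issues on $f$ accounts for at most one loss of type (a) and at most $d+1$ losses of type (b). If $c\ne*$, this bounds the total number of losses. If $c=*$, it gives a bound $L$ on the losses of each of $a$ successful machines. A machine with more than $L$ losses is then never on the panel, so again finitely many rounds are lost. ∎

**Theorem 4.2** *For every $k$ there is a set in $EX_1^k$ that is not $(1,k)$-small.*

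**Proof:** On a function that begins with $\sigma=1^i0$, the machine conjectures $\psi=\psi_{i,\sigma}$. If it sees a first $\sigma$-alarm, at the end of the segment $\tau$, it changes its mind to $\tau1^\omega$. Let $S$ be the set of functions that it $EX_1^k$-identifies.

Let $i$ be an index of a $k$-gambler $G$. If $\psi$ is undefined at no more than $k$ points, let $f$ extend $\psi$ by 0's. This creates no alarm, so $f\in S$. Otherwise let $f=\tau1^\omega$, where $\tau$ is the closing string of $\psi$. Again $f\in S$. In both cases $G$ does not win on $f$, by Lemma 3.2. ∎

The gambler never sees the values in its permanent holes. The next proof uses those values to tell a second learner how many holes there are.

**Theorem 4.3** *For every $k\ge1$ there is a set in $[1,2]EX$ that is not $(1,k)$-small.*

**Proof:** Both machines wait for a prefix $\sigma=1^i0$. The first then conjectures $\psi=\psi_{i,\sigma}$.

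On $f{\restriction}\ell$, the second machine considers the points $x<\ell$ at which $\psi$ has not converged within $\ell$ steps. Let $U_\ell$ consist of the $k$ smallest of these, or all of them if there are fewer. If $f(u)=0$ for some $u\in U_\ell$, it takes the least such $u$ and outputs the program that uses the table $f{\restriction}(u+1)$ up to $u$ and $\psi$ beyond $u$. Otherwise it outputs a program for $(f{\restriction}\ell)1^\omega$, chosen to depend only on that function. Let $S$ be the set of functions that at least one of the machines $EX$-identifies.

Let $i$ be an index of a $k$-gambler, and let $U$ be the set on which $\psi$ is undefined. By Lemma 3.2 it suffices to extend $\psi$ to some $f\in S$ in each of three cases.

*Case 1: $U$ is empty.* The first machine identifies $f=\psi$.

*Case 2: $1\le|U|\le k$.* Let $f$ be 0 at $\max U$ and 1 on the rest of $U$. For large $\ell$, the $|U|$ smallest elements of $U_\ell$ are those of $U$. So $u$ settles on $\max U$, and the second machine identifies $f$.

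*Case 3: $\psi$ has finite domain.* Let $f$ be 1 on $U$. For large $\ell$ we have $U_\ell\subseteq U$ and $(f{\restriction}\ell)1^\omega=f$. So the second machine identifies $f$. ∎

## 5 Two Gamblers With Holes

We now show that two 1-gamblers $A$ and $B$ cover $REC_{0,1}$. We first give the idea.

Gambler $A$ skips a position $x$ and waits for $\varphi_0(x)$, which may never converge. Meanwhile $B$ reads $f(x)$ and uses it to choose one of two imaginary gamblers, whom it imitates with a quarter of its capital. The imaginary pair plays the same game beyond $x$, with one more program to consult. Neither member of that pair depends on $f(x)$, so $A$ can follow both. If one of them becomes rich, $A$ bets that $B$ chose the other. Either $A$ wins this bet or $B$ is rich, and in both cases the product of their capitals grows. In this way gains made at any depth of the recursion reach the real gamblers.

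We implement the recursion with a stack. Fix $k\ge1$ and a function $f$. The *blocks* are the sets $Z_y=\{ky,\ldots,ky+k-1\}$. The *key* of a block is the value of $f$ at its first position. The stack has a permanent *root* at height 0, and blocks above it. The item directly below a block is its *parent*. Every item $Y$ carries two positive rationals $\gamma_0(Y)$ and $\gamma_1(Y)$, initially 1. They are the capitals of the pair that plays above $Y$.

Popping the top block $Z$, with key $u$ and parent $Y$, has the following effects.

- $\gamma_1(Y)$ is multiplied by $(3+\gamma_u(Z))/4$.
- The pop may come with a *guess* at the value of $f$ at one position of $Z$. If so, $\gamma_0(Y)$ is multiplied by $3/2$ if the guess is right and by $1/2$ if it is wrong.

Initially the stack holds only the root, and no program is cancelled.

BEGIN CONSTRUCTION

*Stage $y$:*

1. Push $Z_y$.
2. Look for a height $i\ge1$, a position $x$ in the block at height $i$, and an uncancelled $e<i$ such that $\varphi_e(x)$ converges within $y$ steps. If there are any, take the lexicographically least $(i,x,e)$. Pop the blocks above height $i$ without guesses. Then pop the block at height $i$ with the guess $f(x)=\varphi_e(x)$. If this guess is wrong, cancel $e$ permanently.
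3. While the top item is a block $Z$ with $\gamma_u(Z)\ge6$ for some $u\in\{0,1\}$, take the least such $u$ and pop $Z$ with the guess that its key is $1-u$.

END OF CONSTRUCTION

Every stage is finite. The construction consults $f$ on a block only when that block is popped, and only after the guess has been fixed. So it can be followed by any gambler that reads each block no later than when it is popped.

**Lemma 5.1** *There are total $k$-gamblers $A$ and $B$ whose capitals are $\gamma_0(\mathrm{root})$ and $\gamma_1(\mathrm{root})$ whenever the root is alone on the stack. Moreover, $A$ reads every block of height at least 2 as soon as it is pushed.*

**Proof:** Gambler $A$ passes on each block as it is pushed, unless the block has height 1. It reads a block of height 1 when that block is popped, and bets half its capital on the guess.

Call the lowest block on the stack with key 0, if there is one, the *anchor*. Whether a block is the anchor does not change while it is on the stack. Gambler $B$ passes on each block as it is pushed, unless its parent is the anchor. In that case $B$ reads the block when it is popped. By induction, the only block on the stack that $B$ has not read is the one directly above the anchor. So $B$ can locate the anchor by inspecting keys from the bottom up.

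Each gambler has at most one unread block among those pushed so far. Hence both are total $k$-gamblers. It remains to specify the bets of $B$.

For each item $Y$ on the stack, let $V_0(Y)=\gamma_0(Y)$ and
$$V_1(Y)=\begin{cases}\gamma_1(Y)&\text{if $Y$ is on top,}\\[2pt] \gamma_1(Y)\,\dfrac{3+V_u(Z)}4&\text{if $Z$, with key $u$, is directly above $Y$.}\end{cases}$$
We show that $B$ can keep its capital equal to $V_1(\mathrm{root})$.

A push changes none of the existing values, since the new block has $V_0=V_1=1$. Popping a block with parent $Y$ leaves $V_1(Y)$ unchanged, and changes $V_0(Y)$ only if there is a guess. The recursion for $V_1(\mathrm{root})$ uses $V_0$ only at the anchor. Therefore $V_1(\mathrm{root})$ changes only when a block whose parent $Y$ is the anchor is popped with a guess.

Just before such a pop, $V_1(\mathrm{root})=P+Q\gamma_0(Y)$, where $P$ and $Q$ are positive rationals computed from the values of $\gamma_1$ below $Y$. The block being popped is the one that $B$ has not read. So $B$ can stake $Q\gamma_0(Y)/2$ on the guess, and this produces exactly the required change. ∎

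**Lemma 5.2** *If infinitely many blocks are popped from some fixed height, then $A$ or $B$ wins on $f$.*

**Proof:** Let $i$ be the least such height. From some stage on, nothing below height $i$ is popped, and the item at height $i-1$ is a fixed $Y$. Every later pop from height $i$ comes with a guess, since a pop without one is followed in the same stage by a pop from a lower height.

At most $i$ of these pops involve a wrong guess in step 2, because each such guess cancels a program $e<i$. Every other one multiplies $\gamma_0(Y)\gamma_1(Y)$ by at least $9/8$:

- If the guess is right, the factor is at least $\frac32\cdot\frac34$.
- If a guess in step 3 is wrong, then the key $u$ of the popped block $Z$ satisfies $\gamma_u(Z)\ge6$. The factor is at least $\frac12\cdot\frac94$.

So $\gamma_0(Y)\gamma_1(Y)$ tends to infinity. If $Y$ were a block, step 3 would pop it once this product reached 36. Hence $Y$ is the root, and Lemma 5.1 applies. ∎

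If the hypothesis of Lemma 5.2 fails, then, since every stage pushes a block, each height $i\ge1$ is eventually occupied by a *permanent* block $Y_i$.

**Theorem 5.3** *$REC_{0,1}$ is $(2,1)$-small, and the two gamblers can be taken total.*

**Proof:** Let $k=1$ and $f=\varphi_e$. Then $e$ is never cancelled. Suppose there were a permanent block $\{x\}$ at height $e+1$. Once $\varphi_e(x)$ had converged, step 2 would pop a block of height at most $e+1$, a contradiction. So Lemma 5.2 applies. ∎

With longer blocks, the same construction gives a version of the theorem of [MMN+06] in which the number of holes is bounded.

**Theorem 5.4** *The set of characteristic functions of r.e. sets is $(2,7)$-small, and the two gamblers can be taken total.*

**Proof:** Let $k=7$. We let $A$ play as before with half of its initial capital, and use the other half for side bets.

The side capital is the *credit* of the root. A block that is pushed after $n$ earlier blocks have been popped from the same parent receives the fraction $\frac1{41}\left(\frac{40}{41}\right)^n$ of the parent's original credit. These fractions sum to 1, so the money is available. If the block has height at least 2, then $A$ reads it at once and lets $31/32$ of the amount received ride on seven zeros. What results is the credit of the block. This bet multiplies the amount by at least 124 if $f$ vanishes on the block, and by $1/32$ otherwise. A block of height 1 keeps the amount received as its credit.

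Let $f$ be the characteristic function of an r.e. set $W$. By Lemma 5.2 we may assume that there are permanent blocks $Y_1,Y_2,\ldots$. Let $\varphi_e$ be 1 on $W$ and undefined elsewhere. Then $e$ is never cancelled. So $f$ vanishes on $Y_i$ for every $i>e$, since otherwise step 2 would eventually pop $Y_i$.

For $i\ge2$, let $n_i$ be the number of blocks popped from the parent $Y_{i-1}$. All of them were popped with a guess, because $Y_{i-1}$ is permanent. Let $E_i$ of these guesses be wrong guesses in step 2. Such a guess multiplies $\gamma_0(Y_{i-1})\gamma_1(Y_{i-1})$ by at least $3/8$, and any other guess multiplies it by at least $9/8$. Just before $Y_i$ was pushed, $Y_{i-1}$ survived step 3 on top of the stack. Hence
$$(9/8)^{n_i}\,3^{-E_i}<36.$$
Since $(9/8)^{10}>3$ and $(9/8)^{31}>36$, we get $n_i\le30+10E_i$. A wrong guess in step 2 at height at most $r$ cancels a program below $r$, so $E_2+\cdots+E_r\le r$. Thus $n_2+\cdots+n_r\le40r$.

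It follows that, for some $C>0$ independent of $r$, the credit of $Y_r$ is at least
$$C\left(\frac{124}{41}\right)^r\left(\frac{40}{41}\right)^{40r}\ \ge\ C\left(\frac{124}{123}\right)^r,$$
where we used $(41/40)^{40}<3$. So $A$ wins on $f$. ∎

We can now prove the classification stated in the introduction.

**Theorem 5.5** *Let $1\le a\le b$, $c,d\in\mathbb N\cup\{*\}$, $t\ge1$ and $k\ge0$. Every set in $[a,b]EX_c^d$ is $(t,k)$-small if and only if at least one of the following holds.*

1. *$c\neq*$ and $t\ge\lfloor b(c+1)/a\rfloor$.*
2. *$d\ne*$, $k>d$, and either $c\neq*$ or $2a>b$.*
3. *$t\ge2$ and $k\ge1$.*

**Proof:** The three conditions are sufficient by Theorems 3.1, 4.1 and 5.3, respectively.

Suppose that all three fail. By Lemma 2.6 the class contains $EX_t^d$. If $k=0$, apply Theorem 3.3. Otherwise $t=1$. If $d=*$ or $d\ge k$, the class contains $EX_1^k$, and we apply Theorem 4.2. In the remaining case $d<k$, so $c=*$ and $2a\le b$. Taking $a$ copies of each of two machines shows that the class contains $[1,2]EX$, and we apply Theorem 4.3. ∎

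**Corollary 5.6** *Every set in $[a,b]BC$ is $(t,k)$-small if and only if $t\ge2$ and $k\ge1$.*

**Proof:** Sufficiency is Theorem 5.3. The class contains $EX^*$, for which conditions 1 and 2 of Theorem 5.5 fail. ∎

## 6 Complements of Learnable Sets

By [FFG+98, Corollary 6.8], the recursive functions outside a learnable set never form a $(1,0)$-small set. We show that this persists for every pair $(t,k)$ not ruled out by Theorem 5.3. Since $[a,b]EX_c^d\subseteq[1,b]BC$, the next theorem covers all the classes above.

We use the following fact from the proof of [FFG+98, Lemma 6.6]. For every total recursive martingale $m$ there is a recursive map $\mathcal T$ on strings such that $\mathcal T(\sigma0)$ and $\mathcal T(\sigma1)$ are incompatible extensions of $\mathcal T(\sigma)$, and $m$ is bounded on every branch $\lim_\ell\mathcal T(g{\restriction}\ell)$.

**Theorem 6.1** *Let $S\in[1,n]BC$. Then $REC_{0,1}-S$ is $(t,k)$-small if and only if $t\ge2$ and $k\ge1$.*

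**Proof:** Sufficiency is Theorem 5.3. For necessity, note that for every $\sigma$ the set $S_\sigma=\{g:\sigma g\in S\}$ is also in $[1,n]BC$. There are two cases to refute.

*Case 1: one $k$-gambler $G$ wins on $REC_{0,1}-S$.* If $G$ is stuck at some history, then it gets stuck on all total extensions of some $\sigma$. This gives $S_\sigma=REC_{0,1}$, which is impossible. So $m_G$ is a total recursive martingale on histories. Let $\mathcal T$ be as above.

For $g\in REC_{0,1}$, let $f_g$ be the function that gives $G$ the history $\lim_\ell\mathcal T(g{\restriction}\ell)$ and is 0 at the positions never read. There are at most $k$ such positions, so $f_g$ is recursive. As $G$ does not win on $f_g$, we have $f_g\in S$. A program for $f_g$ can be translated uniformly into a program for $g$: run $G$ on $f_g$ and decode the branch.

Let $M_1,\ldots,M_n$ be the team for $S$. For $1\le i\le n$ and $0\le j\le k$, define a machine $N_{i,j}$ as follows. On $g{\restriction}\ell$, it runs $G$ through the history $\mathcal T(g{\restriction}\ell)$. It takes the longest initial segment of $\mathbb N$ containing at most $j$ unread positions, and fills those positions with 0's. It gives the resulting string to $M_i$ and translates the output.

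Suppose that $M_i$ identifies $f_g$ and that exactly $j$ positions are never read. For large $\ell$ these are the $j$ smallest unread positions. The strings given to $M_i$ are then initial segments of $f_g$, and their lengths tend to infinity. So $N_{i,j}$ $BC$-identifies $g$. Hence $REC_{0,1}\in[1,n(k+1)]BC$, a contradiction.

*Case 2: 0-gamblers $G_1,\ldots,G_t$ cover $REC_{0,1}-S$.* Choose $\sigma$ so that as many of them as possible are stuck at a prefix of $\sigma$, and let $J$ index the others. By maximality, those in $J$ are never stuck on an extension of $\sigma$. So $\tau\mapsto1+\sum_{j\in J}m_{G_j}(\sigma\tau)$ is a total recursive martingale. It wins on $REC_{0,1}-S_\sigma$, contradicting Case 1 for $S_\sigma$. ∎

## 7 Conclusions and Open Problems

The learnable sets that are large for one martingale are not all equally large. Each mind change costs one more martingale, and, once a mind change is allowed, each anomaly costs a lone gambler one more hole. Neither resource by itself makes the complement of a learnable set small. With a second gambler and one hole each, every set of recursive functions is small.

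The constant 7 in Theorem 5.4 comes from our estimates, and we do not know whether one hole per gambler suffices for the r.e. sets. It is also open what Theorem 5.5 becomes for learners that ask queries.
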